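\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\q}{\mathsf{q}_\omega}

\begin{document}
\title{Optimal Common Randomness Generation from Almost Perfectly Correlated Gaussian Sources in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe $n$ independent pairs of Gaussian variables with correlation $\rho\in(0,1)$. The first may send a message over a fixed discrete memoryless channel whose uses have total capacity $b$ nats. Both $\rho$ and $b$ may depend on $n$. Assume that $b\to\infty$, $b=O(n)$ and $\ln\frac1{1-\rho}\le n^{o(1)}$. We give an explicit deterministic protocol that runs in time $n^{1+o(1)}$ and generates, with vanishing error probability, any fixed fraction less than one of
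\[
\frac n2\ln\frac{e^{2b/n}-\rho^2}{1-\rho^2}
\]
nats of common randomness (CR). A matching strong converse holds for protocols of unlimited complexity. The protocol needs no shared seed and no stored codebook. The budget $b$ may grow arbitrarily slowly, so it may be far smaller than the redundancy of the codes used in earlier efficient schemes. Under the same condition on $\rho$, we also determine when a growing amount of CR can be generated without communication, and show that almost linear time is then sufficient.
\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable that two terminals both know with high probability. It is the raw material for secret keys and randomized protocols, and it can raise the rate of identification via channels \cite{AD,AC,survey}. Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be generated from a discrete source with one-way communication. Labidi, Ezzine, Deppe and Boche \cite{source} treated a Gaussian source and a noisy channel.

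Two very different protocols appear in \cite{source}. If the correlation is perfect, each terminal applies a scalar quantizer, and any amount of CR is obtained without communication. If it is not, the terminals search an exponentially large random codebook. This paper concerns the passage between the two cases. When $\rho$ is close to one, a very short message should yield a very long common string. We ask whether terminals with limited computing power can obtain this gain.

Scalar quantization does not obtain it. Write $\sigma^2=1-\rho^2$. The signs of a pair of samples differ with probability about $\sigma/\pi$, so reconciling $k$ signs costs on the order of $k\sigma\ln(1/\sigma)$ nats. The optimal cost of $k\le n$ nats of CR is of order $k\sigma^2$.

Bogdanov and Mossel \cite{BM} asked for explicit and efficient CR schemes. Guruswami and Radhakrishnan \cite{GR} found the optimal communication when samples are unlimited. Ghazi and Jayram \cite{GJ} attained it for Gaussian sources with an explicit codebook and polynomially many samples, and noted that their scheme is computationally inefficient. For a fixed source and a fixed positive rate, efficient quantization and binning can be built from nested polar codes \cite{CBA,LSL}. There the message length is the difference of two code sizes of order $n$, and the analysis pays for the redundancy of each code. Redundancy $n^{1/2+\epsilon}$ is achievable efficiently for binary symmetric channels, and the exponent $1/2$ is optimal \cite{GRY}. Such an analysis therefore gives nothing when $b\ll\sqrt n$. For example, let $\sigma^2=n^{-0.9}$ and $k=n/2$. Reconciling signs costs order $n^{0.55}\ln n$ nats, while the optimum is of order $n^{0.1}$.

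Our main result is that almost linear time suffices to reach the optimum, including its leading constant, for every budget with $b\to\infty$ and $b=O(n)$. The only condition on the correlation is $\ln(1/\sigma)\le n^{o(1)}$, which limits the number of digits of each sample that must be read. We know of no earlier polynomial-time protocol that comes within a constant factor of the optimum in the example above. We also prove a strong converse that is uniform in $\rho$ and holds for sublinear $b$. For fixed $\rho$ and linear $b$, the closed form of the capacity goes back to \cite{WO}, and a strong converse was proved in \cite{LCCV}.

The protocol has three parts. The first is a fast vector quantizer whose output has, given the receiver's samples, almost the least possible uncertainty. The second is a reconciliation method that uses this quantizer as a black box. It has to recover every block, since sending a single lost block can cost more than the whole budget. The third removes all shared randomness: the seed is short enough to be taken from the source itself.

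We use several ideas from elsewhere. Sampling with shared exponential clocks is standard \cite{LA,AS}, and resampling along a tree is used in sequential Monte Carlo \cite{SMC}. The sine window, and the gain from adding squared errors rather than errors, come from the noise-resistant rounding of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}, whose procedure takes exponential time. Protecting block hashes by an error-correcting code is a device from file synchronization \cite{IMS}. The converse uses a change of measure in the spirit of \cite{TW} and the subadditivity of rotation sensitivity \cite{KO}.

\textit{Paper Outline:} Section \ref{sec:pre} contains the information-theoretic lemmas and the resampling algorithm. Section \ref{sec:model} gives the model and the two theorems. Their direct parts are proved in Section \ref{sec:direct} and their converse parts in Section \ref{sec:conv}. Section \ref{sec:end} concludes.

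\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Information is measured in nats. The pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with zero means, unit variances and correlation $\rho\in(0,1)$. We put $\sigma=\sqrt{1-\rho^2}$. The letter $G$ denotes an independent standard normal variable or vector. Define the mutually inverse functions
\[
\beta_n(k)=\frac n2\ln\bigl(1+\sigma^2(e^{2k/n}-1)\bigr),\qquad
k_n^*(b)=\frac n2\ln\frac{e^{2b/n}-\rho^2}{1-\rho^2}.
\]
Both are increasing and vanish at zero. The first is convex, the second is concave, and
\begin{equation}\label{eq:beta}
\sigma^2k\le\beta_n(k)\le\min\{k,\ \sigma^2ke^{2k/n}\}.
\end{equation}
For a random variable $K$ with finitely many values we write
\[
\imath(K)=-\ln P_K(K),\qquad \imath(K|Y^n)=-\ln P_{K|Y^n}(K|Y^n).
\]
Limits are taken as $n\to\infty$. A quantity is \emph{negligible} if, for some constant $c>0$, it is at most $e^{-c\ln^2n}$ for large $n$. Two laws are \emph{almost equal} if their total variation distance is negligible.

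We use two facts about a $1$-Lipschitz function $F$ \cite{BLM}: $\operatorname{Var}F(G)\le1$, and $\Pr\{F(G)\le a\}\ge\frac12$ implies $\Pr\{F(G)>a+t\}\le e^{-t^2/2}$ for $t\geq0$.

\subsection{Functions of a Gaussian Source}
\begin{lemma}\label{lem:lip}
Let $K=\Phi(X^n)$ take finitely many values. For almost every $x$, conditionally on $X^n=x$, the variable $\sqrt{2\imath(K|Y^n)}$ is a $1$-Lipschitz function of the standard normal vector $(Y^n-\rho x)/\sigma$.
\end{lemma}
\begin{proof}
Let $u(y)=-\ln\Pr\{\Phi(\rho y+\sigma G)=\Phi(x)\}$, and let $\bar G$ be the mean of $G$ conditioned on this event. Differentiating the Gaussian density gives $\nabla u=-(\rho/\sigma)\bar G$. By Jensen's inequality,
\[
\|\bar G\|^2\le\ln\bigl(e^{u}\,\E e^{\langle\bar G,G\rangle}\bigr)=u+\tfrac12\|\bar G\|^2 .
\]
Thus $\|\bar G\|\le\sqrt{2u}$, so $\sqrt{2u}$ is $(\rho/\sigma)$-Lipschitz in $y$.
\end{proof}

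The next lemma is used in the direct proof as well as in the converse.

\begin{lemma}\label{lem:lower}
For every $\theta\in(0,1]$ there is a constant $c_\theta$ with the following property. For all $n$, $\rho$, $k,b\ge0$ and every $K=\Phi(X^n)$ with finitely many values,
\[
\Pr\{\imath(K)\ge k,\ \imath(K|Y^n)\le b\}\ge\theta
\quad\Longrightarrow\quad
\beta_n(k)\le e^{c_\theta/\sqrt n}\bigl(\sqrt b+c_\theta\bigr)^2 .
\]
\end{lemma}
\begin{proof}
Put $u=\imath(K|Y^n)$. Let $\cA$ be the event that $\imath(K)\ge k$ and $\Pr\{u\le b\mid X^n\}\ge\theta/2$. It is determined by $X^n$, and $\Pr\{\cA\}\ge\theta/2$. Lemma \ref{lem:lip} and Chebyshev's inequality give $\E[\sqrt{2u}\mid X^n]\le\sqrt{2b}+\sqrt{2/\theta}$ on $\cA$. Hence
\[
\E[u\mid\cA]\le(\sqrt b+\theta^{-1/2})^2+\tfrac12 .
\]
Let $u'$ be $-\ln\Pr\{K=\kappa,\cA\mid Y^n\}$ evaluated at $\kappa=K$. Summing over $\kappa$ shows that $\E[1_\cA e^{u'-u}]\le1$. By Jensen's inequality,
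\begin{equation}\label{eq:uprime}
\E[u'\mid\cA]\le(\sqrt b+\theta^{-1/2})^2+\tfrac12+\ln(2/\theta).
\end{equation}

We now bound the left side from below. Let
\[
k'=-\sum_\kappa\Pr\{K=\kappa\mid\cA\}\ln\Pr\{K=\kappa,\cA\},\qquad
\xi=\tfrac1n\E\bigl[\|X^n\|^2\mid\cA\bigr]-1 .
\]
Then $k'\ge k$, and $|\xi|\le2/\sqrt{n\theta}$ by the Cauchy--Schwarz inequality. Let $h_\cA$ denote differential entropy under the law conditioned on $\cA$. Bayes' rule gives
\begin{align*}
h_\cA(X^n|K)&=\tfrac n2\ln(2\pi e)+\tfrac n2\xi-k',\\
\E[u'\mid\cA]&=k'+h_\cA(Y^n|K)-\tfrac n2\ln(2\pi e)-\tfrac n2\rho^2\xi .
\end{align*}
We have $Y^n=\rho X^n+\sigma G$ also under the conditioned law. The conditional entropy power inequality states that
\[
e^{2h_\cA(Y^n|K)/n}\ge\rho^2e^{2h_\cA(X^n|K)/n}+2\pi e\sigma^2 .
\]
With $f(t)=\ln(\rho^2+\sigma^2e^t)$ it follows that
\[
\tfrac2n\E[u'\mid\cA]\ge f\bigl(\tfrac{2k'}n-\xi\bigr)+\sigma^2\xi
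\overset{(a)}\ge f\bigl(\tfrac{2k'}n-\xi\bigr)-f(-\xi)
\overset{(b)}\ge e^{-|\xi|}f\bigl(\tfrac{2k'}n\bigr).
\]
Here $(a)$ holds because $f$ is convex with $f(0)=0$ and $f'(0)=\sigma^2$, and $(b)$ holds because $\ln f'$ is $1$-Lipschitz. Thus $\E[u'\mid\cA]\ge e^{-|\xi|}\beta_n(k)$. Together with \eqref{eq:uprime}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
Let $K$ take finitely many values, and suppose that $\E e^{g(X^n,\kappa)}\le1$ for each value $\kappa$. Then $\Pr\{\imath(K)<k,\ g(X^n,K)\ge k+t\}\le e^{-t}$.
\end{lemma}
\begin{proof}
At most $e^k$ values have $P_K(\kappa)>e^{-k}$. For each of them, $\Pr\{g(X^n,\kappa)\ge k+t\}\le e^{-k-t}$.
\end{proof}

\subsection{Resampling with Small Loss in Divergence}
For $0<\lambda\le\frac12$ and finitely supported distributions $p,q$, define
\[
\psi(s,t)=(1-\lambda)s+\lambda t-s^{1-\lambda}t^\lambda,\qquad
d_\lambda(p,q)=\sum_z\psi(p_z,q_z)=1-\sum_zp_z^{1-\lambda}q_z^\lambda .
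\]
The function $\psi$ is nonnegative, convex and homogeneous, hence subadditive. Moreover,
\begin{gather}
d_\lambda(p,q)\le\lambda D(p\|q),\qquad d_\lambda(p\times p',q\times q')\le d_\lambda(p,q)+d_\lambda(p',q'),\label{eq:sub}\\
|d_\lambda(p,q)-d_\lambda(p',q')|\le\|p-p'\|_1^{1-\lambda}+\|q-q'\|_1^\lambda .\label{eq:cont}
\end{gather}
These follow from $1-e^{-t}\le t$, from the multiplicativity of $1-d_\lambda$, and from H\"older's inequality. For small $\lambda$, the ratio $d_\lambda/\lambda$ acts as a truncated relative entropy.

Fix $R\ge10$. Let $\chi(t)=\sqrt{2/R}\,\sin(\pi(t-R)/R)$ on $[R,2R]$ and $\chi(t)=0$ elsewhere. Put $\phi(\tau)=\chi(\ln\tau)^2/\tau$ and $\phi(\infty)=0$. Then $\int_0^\infty\phi=1$, $0\le\phi\le e^{-R}$, and $\phi$ is $1$-Lipschitz.

Attach to every symbol $z$ an independent unit-rate Poisson process $\tau_{z,1}<\tau_{z,2}<\cdots$. For a distribution $p$, call $\tau_{z,i}/p_z$ an \emph{arrival} with label $z$, and set
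\[
a_z(p)=\sum_i\phi(\tau_{z,i}/p_z),\qquad A(p)=\sum_za_z(p),\qquad \cS(p)=a(p)/A(p).
\]
If $A(p)=0$, let $\cS(p)$ be the point mass at the label of the first arrival. The same Poisson processes are used for all $p$.

\begin{lemma}\label{lem:res}
We have $\E\,\cS(p)=p$ and
\[
\E\,d_\lambda(\cS(p),\cS(q))\le\Bigl(1+\frac{50}{\lambda^2R^2}\Bigr)d_\lambda(p,q)+2\exp\Bigl(-\frac{e^R}{2R^4}\Bigr).
\]
\end{lemma}
\begin{proof}
The arrivals form a unit-rate Poisson process. Their labels are i.i.d.\ with law $p$ and independent of the arrival times. The normalized weight of each arrival depends on the times only, so $\E\,\cS(p)=p$.

For $t>0$ we have $\E e^{-tA(p)}=\exp(-\int(1-e^{-t\phi}))\le\exp(-t+t^2e^{-R}/2)$. Hence
\begin{equation}\label{eq:A}
\Pr\{A(p)<1-R^{-2}\}\le\exp(-e^R/(2R^4)).
\end{equation}
Suppose that $A(p),A(q)\ge1-R^{-2}$. Since $A(p)^{1-\lambda}A(q)^\lambda\le(1-\lambda)A(p)+\lambda A(q)$ and $\psi$ is subadditive,
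\begin{equation}\label{eq:norm}
(1-R^{-2})\,d_\lambda(\cS(p),\cS(q))\le\sum_z\psi(a_z(p),a_z(q))
\le\sum_z\sum_i\psi\bigl(\phi(\tau_{z,i}/p_z),\phi(\tau_{z,i}/q_z)\bigr).
\end{equation}
If $p_zq_z=0$, the inner sum has mean $\psi(p_z,q_z)$. Otherwise put $\Delta=\ln(p_z/q_z)$. Integrating over the Poisson intensity and substituting $t=\ln(\tau/p_z)$ shows that its mean is
\[
\psi(p_z,q_z)+p_z^{1-\lambda}q_z^\lambda\int\psi\bigl(\chi(t)^2,\chi(t+\Delta)^2\bigr)\,dt .
\]
Since $\psi(s,t)\le\psi(s,t)+\psi(t,s)\le(\sqrt s-\sqrt t)^2$, the integral is at most $\Delta^2\int(\chi')^2=\pi^2\Delta^2/R^2$. On the other hand,
\[
\frac{\psi(p_z,q_z)}{p_z^{1-\lambda}q_z^\lambda}=(1-\lambda)e^{\lambda\Delta}+\lambda e^{-(1-\lambda)\Delta}-1\ge\frac{\lambda^2\Delta^2}4,
\]
because the middle expression and its derivative vanish at $\Delta=0$, and its second derivative is at least $\lambda^2/2$. So the right side of \eqref{eq:norm} has mean at most $(1+4\pi^2/(\lambda R)^2)\,d_\lambda(p,q)$. Now use \eqref{eq:A} and $d_\lambda\le1$.
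\end{proof}

We next implement this operation in finite precision, with a short seed. From now on,
\[
R=(\ln n)^{3/4},\qquad J=\lceil3e^{2R}\rceil=n^{o(1)},\qquad\delta=2^{-\lceil\ln^2n\rceil}.
\]
A \emph{table} is a distribution on at most $J$ binary strings whose probabilities are multiples of $\delta$.

Let $w$ be the least number of the form $2\cdot3^i$ with $w\ge5J\lceil\ln^2n\rceil$. The field $\mathbb F_{2^w}$ is given explicitly by the irreducible polynomial $t^w+t^{w/2}+1$ \cite{vL}. A \emph{hash function} reads a string of at most $n^2$ bits as a polynomial over this field, evaluates it at a random point, and applies a random polynomial of degree less than $2J^2$ to the result. It needs $n^{o(1)}$ random bits and $n^{o(1)}$ operations per input bit. The first step merges two given strings of equal length with probability at most $n^22^{-w}$. Hence the values at any $2J^2$ distinct strings of equal length have a law almost equal to the uniform one.

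\begin{lemma}\label{lem:tree}
There is a deterministic algorithm that takes a seed $\omega$ of $n^{o(1)}$ bits and $m\le n$ tables $P=(P_1,\dots,P_m)$ on strings of a common length $n^{o(1)}$. In time $m\,n^{o(1)}$ it computes a table $\mu_P$, supported within the support of $P_1\times\dots\times P_m$, and a point $U_P$ in the support of $\mu_P$. For uniform $\omega$ and any two inputs $P,Q$, the following hold.
\begin{enumerate}
\item[(a)] For $i\ne j$, the joint law of coordinates $i$ and $j$ of $U_P$ is almost equal to $P_i\times P_j$.
\item[(b)] For $(\ln n)^{-1/8}\le\lambda\le\frac12$,
\[
\E\,d_\lambda(\mu_P,\mu_Q)\le\bigl(1+O((\ln n)^{-1/4})\bigr)\sum_id_\lambda(P_i,Q_i)+\frac1n .
\]
\item[(c)] There are random variables $E_z$, defined for all strings $z$ without reference to the inputs, with two properties. Given $(\mu_P,\mu_Q)$, their law on the union of the two supports is almost equal to that of independent unit exponentials. Outside an event of negligible probability, $U_P$ minimizes $E_z/\mu_P(z)$ and $U_Q$ minimizes $E_z/\mu_Q(z)$.
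\end{enumerate}
\end{lemma}
\begin{proof}
Pad the input with point masses until $m$ is a power of two, and place the tables at the leaves of a complete binary tree. The seed specifies one independent hash function for each level and one for a final step.

At a node $v$, form the product $p$ of the tables of the two children. It has at most $J^2$ atoms, each of mass at least $\delta^2$. For each atom $z$, read the hash of $(v,z)$ as $J$ uniform variables on $[0,1]$, truncated to multiples of $\delta^5$. Their negative logarithms are the first $J$ gaps of the Poisson process of $z$. Compute the weights $a_z(p)$ from these points, keep the $J$ largest, normalize, and round to a table. If a truncated uniform is below $\delta$, or the kept weight is below $\frac12$, output a point mass at an atom of $p$ instead. The table at the root is $\mu_P$. The time per level is $m\,n^{o(1)}$.

For the analysis, complete the truncated uniforms by independent further digits. Condition on the lower levels, so that the inputs to the current level are fixed. Two nodes with one input, or one node with two inputs, involve at most $2J^2$ strings. Up to a negligible error, we may therefore take their Poisson processes to be independent. Except with negligible probability, all uniforms used are at least $\delta$, at most $J$ arrivals occur before time $e^{2R}$, and $A(p)\ge1-R^{-2}$. Every relevant arrival time is then computed to within $O(J\delta^2)$, so the output is almost equal to $\cS(p)$.

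The last hash function assigns a uniform variable to each string $z$ in the same way. Let $E_z$ be its negative logarithm. The algorithm takes for $U_P$ the minimizer of the computed values of $E_z/\mu_P(z)$. The two smallest exact values differ by more than $\delta$ except with negligible probability. This proves (c), and it shows that $U_P$ has conditional law almost equal to $\mu_P$.

For (a), consider the marginal on coordinates $i,j$ of the product of all tables at one level. It involves one or two nodes. By $\E\,\cS(p)=p$, its conditional mean is almost equal to the same marginal one level below. Induction gives (a).

For (b), Lemma \ref{lem:res}, \eqref{eq:sub} and \eqref{eq:cont} bound the expected divergence at a node by $1+50(\ln n)^{-5/4}$ times the sum of those at its children, plus $n^{-3}$. There are $O(\ln n)$ levels and $O(n)$ nodes.
\end{proof}

\section{System Model, Definitions and Main Result}\label{sec:model}
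\subsection{System Model}
Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Terminal $A$ may use a fixed discrete memoryless channel $W$, of capacity $C(W)>0$, a total of $\ell$ times. We call $b=\ell C(W)$ the \emph{budget}. A protocol consists of measurable functions $\Phi,\Lambda,\Psi$. Terminal $A$ computes $K=\Phi(X^n)$ and sends $T^\ell=\Lambda(X^n)$. Terminal $B$ receives $Z^\ell$ and computes $L=\Psi(Y^n,Z^\ell)$. The variables $K$ and $L$ lie in a common finite set. The terminals have no other randomness.

This is the model of \cite{source}, except that $\rho$ and $\ell$ may now be arbitrary functions of $n$.

\subsection{Definitions and Main Result}
\begin{definition}
The \emph{success probability at level $k$} is $\Pr\{K=L,\ \imath(K)\ge k\}$. A sequence of protocols \emph{generates} $k=k_n$ nats of CR if this probability tends to one.
\end{definition}
Generating $k$ nats implies $H(K)\ge(1-o(1))k$.

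\begin{definition}
A sequence of protocols is \emph{explicit} if one pair of deterministic algorithms computes all of them. The algorithms receive $n$ and $\ell$, and may read binary digits of $\rho$ and of their own samples. When $\ell=0$ they also receive the target $k$. Time is the worst-case number of bit operations on a random access machine. There is no advice and no preprocessing.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $W$ and $\epsilon\in(0,1)$. Let $\rho=\rho_n\in(0,1)$ and $\ell=\ell_n\to\infty$.
\begin{enumerate}
\item[(i)] If $\ell=O(n)$ and $\ln(1/\sigma)\le n^{o(1)}$, then an explicit sequence of protocols generates $(1-\epsilon)k_n^*(b)$ nats of CR in time $n^{1+o(1)}$.
\item[(ii)] For every sequence of protocols, the success probability at level $(1+\epsilon)k_n^*(b)$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:zero}
Let $\ell=0$, $\rho=\rho_n\in(0,1)$ and $k=k_n\to\infty$.
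\begin{enumerate}
\item[(i)] If $\beta_n(k)\to0$ and $\ln(1/\sigma)\le n^{o(1)}$, then an explicit sequence of protocols generates $k$ nats of CR in time $n^{1+o(1)}$.
\item[(ii)] If any sequence of protocols generates $k$ nats of CR, then $\beta_n(k)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\rho$ and $\ell=n$, the ratio $k_n^*(b)/n$ is the CR capacity of \cite{source} in closed form. For $b=o(n)$ we have
\[
k_n^*(b)\sim\frac n2\ln\Bigl(1+\frac{2b}{n\sigma^2}\Bigr).
\]
If $\sigma^2=(\ln\ln n)/n$, for instance, a budget of $\ln\ln n$ nats gives almost $\frac12\ln3$ nats of CR per sample.
\end{remark}

\section{Direct Proofs}\label{sec:direct}
\subsection{The Quantizer}
Let $m\le n$ and $D\in(0,1)$, with $\ln(1/D)\le n^{o(1)}$. Put
\[
\alpha=\sqrt{\frac{1-D}D},\qquad v=m(1-D),\qquad k_0=\frac m2\ln\frac1D,\qquad
\beta_0=\beta_m(k_0)=\frac m2\ln(1+\alpha^2\sigma^2).
\]
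Considering $D\le\frac12$ and $D>\frac12$ separately gives
\begin{equation}\label{eq:v}
\min\{m/2,k_0\}\le v\le2k_0 .
\end{equation}

Let $\eta=1/\lceil\ln n\rceil$. To \emph{tabulate} a normal law whose variance lies between $1$ and a constant, round the variable to the grid $\eta\mathbb Z$, discard the points more than $\ln n$ standard deviations from the mean, and round the probabilities to obtain a table. The last two steps change the law negligibly.

For $x\in\mathbb R^m$, let $P_i$ be the tabulated law $\cN(\alpha x_i,1)$, and define $\q(x)=U_P$. Coordinates with $|x_i|>n$ are first replaced by zero. The map $\q$ has finite range, reads $n^{o(1)}$ digits of each coordinate, and takes time $m\,n^{o(1)}$.

Let $U=\q(X^m)$, with $\omega$ uniform and independent of the source. The quantities $\imath(U)$ and $u=\imath(U|Y^m)$ are always computed for the given seed. Define
\[
g(x,z)=k_0+\frac{\|x\|^2}2-\frac{\|x-\sqrt{D(1-D)}\,z\|^2}{2D}.
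\]
Since $e^{g(\cdot,z)}$ is the ratio of a Gaussian density to the standard one, $\E e^{g(X^m,z)}=1$ for every $z$.

\begin{lemma}\label{lem:quant}
Suppose that $v\to\infty$.
\begin{enumerate}
\item[(a)] $\E|g(X^m,U)-k_0|=o(v)$.
\item[(b)] If $\beta_0\to\infty$, $\beta_0\le(\ln\ln n)^2$ and $\beta_0=O(m)$, then $u/\beta_0\to1$ in probability.
\item[(c)] $\Pr\{\q(X^m)\ne\q(Y^m)\}\le3\alpha\sigma\sqrt m+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First suppose that $U_i=\alpha X_i+G_i+e_i$, where $e_i$ is the error made by rounding $\alpha X_i+G_i$ to $\eta\mathbb Z$. The variable $V_i=\sqrt D\,X_i-\sqrt{1-D}\,G_i$ is standard normal and independent of $\alpha X_i+G_i$, hence of $e_i$. The $i$th summand of $g(X^m,U)-k_0$ is
\[
\tfrac12(X_i^2-V_i^2)+\sqrt{1-D}\,V_ie_i-\tfrac12(1-D)e_i^2 .
\]
Its first term has variance $1-D$. So the summand has mean $O((1-D)\eta^2)$ and variance $O(1-D)$, and
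\[
\E(g(X^m,U)-k_0)^2=O(v+\eta^4v^2)=o(v^2).
\]
This second moment involves only pairs of coordinates. When $\max_i|X_i|\le n$, the summands for the actual quantizer are $O(n^2)$. By Lemma \ref{lem:tree}(a), passing to the actual quantizer therefore changes the moment negligibly. The event $\max_i|X_i|>n$ contributes $O(D^{-2}e^{-n^2/3})$, which is also negligible.

(b) We bound a truncated mean of $u$ from above, and then bound $u$ from below in probability.

Let $Q_i$ be the tabulated law $\cN(\alpha\rho Y_i,1+\alpha^2\sigma^2)$, where again values $|Y_i|>n$ are replaced by zero. Its variance $e^{2\beta_0/m}$ is bounded. Before tabulation, $P_i$ and $Q_i$ are the laws of $\alpha X_i+G_i$ given $X_i$ and given $Y_i$. Their expected relative entropy is $\beta_0/m$, and rounding to the grid cannot increase it. Take $\lambda=(\ln n)^{-1/8}$. By \eqref{eq:sub}, \eqref{eq:cont} and Lemma \ref{lem:tree}(b),
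\[
\lambda^{-1}\E\,d_\lambda(\mu_P,\mu_Q)\le(1+o(1))\beta_0 .
\]
Let $\zeta=\ln(\mu_P(z)/\mu_Q(z))\in(-\infty,\infty]$, where $z$ is drawn from $\mu_P$. The left side above equals $\E(1-e^{-\lambda\zeta})/\lambda$. Put $H=\beta_0^2$, so that $\lambda H\to0$. For every value of $\zeta$,
\[
\frac{1-e^{-\lambda\zeta}}\lambda\ge(1-\lambda H)\min\{\zeta^+,H\}-e^{-\zeta}.
\]
Since $\E e^{-\zeta}\le1$, we obtain
\begin{equation}\label{eq:zeta}
\E\min\{\zeta^+,H\}\le(1+o(1))\beta_0 .
\end{equation}

For $t\ge0$, consider the list $\mathcal L=\{z:E_z\le He^t\mu_Q(z)\}$. By Lemma \ref{lem:tree}(c), its expected size is at most $2He^t$. With independent unit exponentials, the minimum of $E_z/\mu_P(z)$ is a unit exponential and the minimizer has law $\mu_P$. Hence, up to a negligible term,
\[
\Pr\{U\notin\mathcal L\}\le\Pr\{\zeta>t\}+e^{-H}.
\]
Given $\omega$ and $Y^m$, the list is independent of $X^m$. Therefore
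\[
\Pr\{U\in\mathcal L,\ u>t+2\ln H\}\le e^{-t}H^{-2}\,\E|\mathcal L|\le2/H .
\]
Thus $\Pr\{u>t+2\ln H\}\le\Pr\{\zeta>t\}+4/H$. Integrating over $0\le t\le H$ and using \eqref{eq:zeta} gives
\begin{equation}\label{eq:mean}
\E\min\{u,H\}\le(1+o(1))\beta_0+2\ln H+4=(1+o(1))\beta_0 .
\end{equation}

For the lower bound, fix $0<a<\frac13$. Part (a) and Lemma \ref{lem:count}, applied for each seed, show that $\imath(U)\ge k_0-av$ with probability tending to one. We have $e^{2(k_0-av)/m}-1\ge(1-2a)\alpha^2$, and hence $\beta_m(k_0-av)\ge(1-2a)\beta_0$. Both $m$ and $\beta_0$ tend to infinity. So Lemma \ref{lem:lower} gives, uniformly in the seed,
\[
\Pr\{\imath(U)\ge k_0-av,\ u\le(1-3a)\beta_0\mid\omega\}\to0 .
\]
The nonnegative variable $\min\{u,H\}/\beta_0$ is therefore at least $1-o(1)$ in probability. By \eqref{eq:mean} its mean is at most $1+o(1)$, so it converges to one in probability. Since $H/\beta_0\to\infty$, so does $u/\beta_0$.

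(c) Let $P$ and $Q$ now be the inputs that $\q$ forms from $X^m$ and $Y^m$. Since $\E(X_i-Y_i)^2\le2\sigma^2$, the same bounds with $\lambda=\frac12$ give
\[
\E\,d_{1/2}(\mu_P,\mu_Q)\le(\tfrac12+o(1))\alpha^2\sigma^2m+o(1).
\]
Let $t\le\sqrt{2d_{1/2}(\mu_P,\mu_Q)}$ be the total variation distance between the two tables. With independent unit exponentials, both minimizers equal a common atom $z$ with probability
\[
\Bigl(\sum_{z'}\max\Bigl\{\frac{\mu_P(z')}{\mu_P(z)},\frac{\mu_Q(z')}{\mu_Q(z)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{\mu_P(z),\mu_Q(z)\}}{1+t}.
\]
So they differ with probability at most $2t$. Lemma \ref{lem:tree}(c) and Jensen's inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Fix a rational $\gamma$ with $0<\gamma\le\epsilon/30$, and write $k^*=k_n^*(b)$. The real parameters below are needed only approximately. In particular, the algorithm may replace $C(W)$ by a slightly smaller rational constant.

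\textbf{Discarding Samples:} Suppose that $n'=\lceil k^*/\gamma\rceil<n$. By \eqref{eq:beta}, $\beta_{n'}(k^*)\le e^{2\gamma}b$, and so $k_{n'}^*(b)\ge e^{-2\gamma}k^*$. Also by \eqref{eq:beta}, $b\le\gamma n'$ and $\sigma^2\ge b/n'$. Thus $n'\to\infty$, and the hypotheses hold with $n'$ in place of $n$. In this case we use only $n'$ samples. At the price of a factor $e^{-2\gamma}$ in $k^*$, we may therefore assume that $k^*\ge\gamma n/2$. Then
\begin{equation}\label{eq:blarge}
b\ge\sigma^2k^*\ge\gamma\sigma^2n/2 .
\end{equation}

\textbf{Seed and Private Bits:} Reserve three disjoint groups of $\lceil n/\ln n\rceil$ samples.

Terminal $A$ takes the signs of $s=n^{o(1)}$ samples from the first group. They specify $\omega$ and two further hash functions. If $\sigma^2\le n^{-1/2}$, Terminal $B$ uses the signs of its own samples. The two strings then differ with probability at most $s\arccos(\rho)/\pi\le s\sigma\to0$. Otherwise Terminal $A$ includes the signs in its message, and $s=o(b)$ by \eqref{eq:blarge}.

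The second group supplies private random bits to $A$, and the third to $B$. As in \cite{source}, the normal distribution function turns a sample into a uniform variable. Taking $n^{o(1)}$ digits from each sample gives the $n^{1+o(1)}$ bits needed below. They are used to simulate Gaussian inputs to $\q$. We carry out these computations with $O(\ln^2n+\ln(1/\sigma))$ guard digits. A required digit can then be wrong only if the exact value is very close to a grid point, which has negligible probability. We therefore analyze the protocol with exact Gaussian variables.

\textbf{Code Construction:} Let $r=\lceil b/(\ln\ln n)^2\rceil$. Split the remaining samples into $r$ blocks of the largest possible common length $m$. Since $b=O(n)$, we have $m\to\infty$ and $rm=(1-o(1))n$. Choose $D$ so that
\[
\beta_0=(1-9\gamma)\,bm/n .
\]
Then $\beta_0\to\infty$, $\beta_0\le(\ln\ln n)^2$ and $\beta_0=O(m)$. If $r>1$, then $\beta_0\ge(\ln\ln n)^2/3$ for large $n$. Also $\ln(1/D)\le2b/n+2\ln(1/\sigma)\le n^{o(1)}$. By \eqref{eq:v} and $k_0\geq\beta_0$, we have $v\to\infty$. Thus Lemma \ref{lem:quant} applies. Concavity of $k_n^*$ gives
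\begin{equation}\label{eq:total}
rk_0=\frac{rm}n\,k_n^*((1-9\gamma)b)\ge(1-9\gamma-o(1))k^* .
\end{equation}

Put $M_a=\lceil e^{(1+a\gamma)\beta_0}\rceil$. The \emph{short hash} of a string is its value under the first extra hash function, cut to $\lceil\log_2M_6\rceil$ bits. The \emph{long hash} is its value under the second, cut to $w'$ bits, where $w'$ is the least number of the form $2\cdot3^i$ with $2^{w'}\ge n^3$.

A \emph{guess from} $y\in\mathbb R^m$ is $\q(\rho y+\sigma G)$, with a fresh vector $G$. It is a sample from the conditional law of $U$ given $Y^m=y$ and $\omega$.

\textbf{Encoder:} For each block $j$, with content $x_j$, Terminal $A$ computes $U_j=\q(x_j)$. It then runs $\lceil\ln^2n\rceil$ independent trials that imitate the receiver. A trial draws $y'=\rho x_j+\sigma G$ and makes $M_2$ guesses from $y'$. It succeeds if one of them equals $U_j$. The block is \emph{kept} if at least three quarters of the trials succeed. The variable $K$ consists of the set of kept blocks and their values $U_j$.

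The message contains one flag and one short hash for each block. If $r>\ln^2n$, Terminal $A$ also forms the vector in $\mathbb F_{2^{w'}}^r$ of long hashes, with zero for blocks that are not kept. It appends the $2\lceil r/\ln^2n\rceil$ parity symbols of this vector under a systematic Reed--Solomon code. These take $O(r/\ln n)$ bits. Since $r=o(b)$, the length of the message in nats is at most
\[
(1+6\gamma)r\beta_0+o(b)\le(1-2\gamma)b .
\]

At any fixed rate below $C(W)$, concatenation gives channel codes with vanishing maximal error probability that can be constructed, encoded and decoded in polynomial time \cite{Forney,Justesen}. We use such a code, of length $O(\ln\ell)$, as the inner code for a Reed--Solomon code of rate close to one. Reed--Solomon codes of length $N$ can be encoded, and decoded up to half their distance, with $N(\ln N)^{O(1)}$ field operations \cite{Gao}. So the message is delivered with probability tending to one, in time $\ell(\ln\ell)^{O(1)}$. We may now assume that $B$ has the correct message and seed.

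\textbf{Decoder:} In a first pass, Terminal $B$ makes $M_5$ guesses from its samples in each kept block. It selects the first guess with the correct short hash, or a fixed string if there is none. If $r\le\ln^2n$, these selections and the flags form $L$.

Otherwise, $B$ computes the long hashes of its selections and corrects them with the parity symbols. In a second pass, it makes fresh guesses in each kept block until one has the corrected long hash. These guesses and the flags form $L$. The second pass is abandoned if it needs more than $r\exp((\ln n)^{2/3})$ guesses in total.

Each terminal evaluates $\q$ at most $r\,n^{o(1)}$ times. The total time is therefore $n^{1+o(1)}$.

\textbf{Error Analysis:} Let $u_j$ be the value of $u$ in block $j$. Given the seed and the samples, each guess of $B$ in this block is correct with probability $e^{-u_j}$. Call the block \emph{regular} if
\[
\Pr\{u_j\le(1+3\gamma)\beta_0\mid\omega,x_j\}\ge\tfrac12 .
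\]
In a block that is not regular, a trial succeeds with probability at most $\frac12+M_2e^{-(1+3\gamma)\beta_0}\le\frac23$. By Hoeffding's inequality, such a block is kept with negligible probability. So we need only consider regular blocks.

For a regular block, Lemma \ref{lem:lip} and Gaussian concentration give a variable $\xi_j\ge0$ with
\begin{equation}\label{eq:tail}
\sqrt{u_j}\le\sqrt{(1+3\gamma)\beta_0}+\sqrt{\xi_j},\qquad\Pr\{\xi_j>t\mid\omega,x_j\}\le e^{-t}.
\end{equation}
This is the purpose of the trials. They test only a median, but by \eqref{eq:tail} they control the whole tail.

The first pass can fail in a regular block in three ways:
\begin{itemize}
\item $u_j>(1+4\gamma)\beta_0$. By \eqref{eq:tail}, this has probability at most $e^{-\gamma^2\beta_0/8}$.
\item $u_j\le(1+4\gamma)\beta_0$, but no guess is correct. This has probability at most $\exp(-e^{\gamma\beta_0})$.
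\item A wrong guess has the correct short hash. The hash function is independent of the guesses, so this has probability at most $2M_5/M_6$.
\end{itemize}
The sum of these bounds tends to zero, which settles the case $r=1$. If $r>1$, the sum is at most $(\ln n)^{-3}$ for large $n$. A union bound settles the case $r\le\ln^2n$.

Let $r>\ln^2n$. By Markov's inequality, with probability tending to one the first pass fails in at most $r/\ln^2n$ blocks. Terminal $B$ then recovers all the long hashes.

It remains to count the guesses in the second pass. By \eqref{eq:tail}, all regular blocks have $\xi_j\le2\ln n$, except with probability at most $1/n$. On this event,
\[
u_j\le\xi_j+O(\sqrt{\ln n}\,\ln\ln n).
\]
Moreover, \eqref{eq:tail} gives $\E[e^{\xi_j}1_{\{\xi_j\le2\ln n\}}\mid\omega,x_j]\le1+2\ln n$. The number of guesses up to the first correct one has conditional mean $e^{u_j}$. Restricted to this event, the expected total is thus at most
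\[
r\exp\bigl(O(\sqrt{\ln n}\,\ln\ln n)\bigr).
\]
By Markov's inequality, the total is below the limit with probability tending to one. These guesses are independent of the long hash function. The probability that a wrong one among them has the correct long hash is at most $2n^{-3}r\exp((\ln n)^{2/3})\to0$. Hence $\Pr\{K\ne L\}\to0$.

\textbf{Amount of CR:} By Lemma \ref{lem:quant}(b), a trial succeeds with unconditional probability at least
\[
\Pr\{u\le(1+\gamma)\beta_0\}\bigl(1-\exp(-e^{\gamma\beta_0})\bigr)\to1 .
\]
By Markov's inequality, the expected number of blocks that are not kept is $o(r)$. Let $\tilde g(X^n,K)$ be the sum of $g(x_j,U_j)$ over the kept blocks. By Lemma \ref{lem:quant}(a) and \eqref{eq:v},
\[
\E|\tilde g(X^n,K)-rk_0|\le o(r)k_0+r\,\E|g(X^m,U)-k_0|=o(rk_0).
\]
For each fixed value $\kappa$, independence of the blocks gives $\E e^{\tilde g(X^n,\kappa)}=1$. By Lemma \ref{lem:count} and \eqref{eq:total}, $\imath(K)\ge(1-10\gamma)k^*$ with probability tending to one. Since $e^{-2\gamma}(1-10\gamma)>1-\epsilon$, the proof is complete. \hfill$\square$

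\subsection{Proof of Theorem \ref{thm:zero}(i)}
If $n>k$, use only $\lfloor k\rfloor$ samples. By \eqref{eq:beta}, this multiplies $\beta_n(k)$ by at most $e^4$. So we may assume that $k\ge n$. We also have $k/n\le n^{o(1)}$. This is clear if samples were discarded, and otherwise it follows from the two hypotheses.

Each terminal takes $\omega$ from the signs of its first $s=n^{o(1)}$ samples. Since $\sigma^2\le\beta_n(k)/k=o(1/n)$, the two seeds agree with probability tending to one. Let $m=n-s$, and choose $D$ so that $k_0=k+m$. The terminals apply $\q$ to their remaining samples and output the results.

We have $m/2\le v\le m$. Lemma \ref{lem:quant}(a) and Lemma \ref{lem:count} give $\Pr\{\imath(K)\ge k\}\to1$. Since $k/m-k/n\to0$ and $k\ge n$,
\[
\alpha^2\sigma^2m\le n\sigma^2e^{2+2k/m}=O\bigl(n\sigma^2(e^{2k/n}-1)\bigr)=O\bigl(n(e^{2\beta_n(k)/n}-1)\bigr)\to0 .
\]
Lemma \ref{lem:quant}(c) now gives $\Pr\{K\ne L\}\to0$. \hfill$\square$

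\section{Converse Proofs}\label{sec:conv}
Fano's inequality is too weak here. Its error term is proportional to the amount of CR, which may be far larger than the budget. We use Lemma \ref{lem:lower} instead.

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Let $Q_*$ be the capacity-achieving output distribution of $W$, so that $D(W(\cdot|t)\|Q_*)\le C(W)$ for every input $t$. By Chebyshev's inequality, the event
\[
\mathcal E=\{W^\ell(Z^\ell|T^\ell)\le e^{(1+\epsilon/4)b}\,Q_*^\ell(Z^\ell)\}
\]
has probability tending to one. Put $b'=(1+\epsilon/2)b$. If $Z^\ell$ were drawn from $Q_*^\ell$ independently of the source, the event $\{K=L,\ \imath(K|Y^n)>b'\}$ would have probability at most $e^{-b'}$. Under the true law, therefore,
\[
\Pr\{K=L,\ \imath(K|Y^n)>b',\ \mathcal E\}\le e^{-\epsilon b/4}\to0 .
\]
Let $k=(1+\epsilon)k_n^*(b)$. Suppose that the success probability at level $k$ is at least $2\theta>0$ along a subsequence. Along it, Lemma \ref{lem:lower} gives $\beta_n(k)\le(1+o(1))b'$. But convexity gives $\beta_n(k)\ge(1+\epsilon)b$, a contradiction. \hfill$\square$

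\subsection{Proof of Theorem \ref{thm:zero}(ii)}
Without communication, $\Pr\{K=L,\ \imath(K|Y^n)>1\}\le1/e$. By Lemma \ref{lem:lower} with $\theta=\frac12$ and $b=1$, there is an absolute constant $c$ such that any sequence of protocols generating $k$ nats satisfies, for large $n$,
\begin{equation}\label{eq:const}
n\sigma^2(e^{2k/n}-1)\le c .
\end{equation}
In particular, $\sigma^2\le c/(2k)\to0$.

Let $p(t)=\Pr\{\Phi(X^n)\ne\Phi(X^n\cos t+G\sin t)\}$. Rotation invariance and the union bound give $p(jt)\le j\,p(t)$ for every positive integer $j$. Choose $t\in(0,\pi/2)$ with $\cos t=\rho^2$. Two conditionally independent copies of $X^n$ given $Y^n$ have correlation $\rho^2$. Hence $p(t)\le2\Pr\{K\ne L\}\to0$.

Fix $j$. The protocol in which both terminals apply $\Phi$ then generates $k$ nats at correlation $\cos jt$. Since $t\sim\sqrt2\,\sigma$, we have $\cos jt\in(0,1)$ and $\sin jt\ge j\sigma$ for large $n$. Applying \eqref{eq:const} to this protocol gives
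\[
\beta_n(k)\le\tfrac n2\sigma^2(e^{2k/n}-1)\le\frac c{2j^2}
\]
for large $n$. Since $j$ is arbitrary, $\beta_n(k)\to0$. \hfill$\square$

\section{Conclusion}\label{sec:end}
The formula for the CR capacity of a Gaussian source remains correct to first order when the correlation tends to one and the budget is sublinear, provided that the budget tends to infinity and $\ln(1/\sigma)\le n^{o(1)}$. Throughout this range, explicit deterministic protocols approach it in almost linear time. The results are asymptotic. The error terms decay slowly, and we make no claim about practical block lengths. We do not know whether time $n(\ln n)^{O(1)}$ suffices when $\sigma\ge n^{-O(1)}$, or whether the running time can be made polynomial in $1/\epsilon$.

\end{document}
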